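\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{\bf Implicit Regularization of One-Layer Softmax Attention\\ from Almost Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-time behavior of gradient flow on one-layer softmax attention with a fixed prediction head. We assume nothing about the token scores, separability, the value the loss reaches, or the existence of a limit. For a linear head, almost every dataset and almost every initialization, there are two outcomes. The flow may converge to a finite stationary point, which is impossible when the dimension is at least the number of sequences. Otherwise it selects one token per sequence, the selected tokens are locally optimal, and the attention weights $W(t)/\log t$ converge to a global solution of the support vector machine (SVM) that separates them. This SVM minimizes the Frobenius norm when $W$ is trained directly, and the nuclear norm when sufficiently wide key and query matrices are trained separately. The result for $W$ also holds for gradient descent. It proves, for almost every initialization, the overparameterization conjecture of Tarzanagh, Li, Thrampoulidis and Oymak. For nonlinear heads with nondegenerate critical points, where attention can mix several tokens, we prove their generalized SVM equivalence for gradient flow on $W$, and on the factors whenever every sequence discards a token. The main difficulty is that the loss near a selection is a sum of exponentials of both signs. We show that the flow still converges to a KKT point with signed multipliers, and that negative multipliers occur only for a null set of initializations.
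\end{abstract}

\section{Introduction}

An attention layer \cite{Vas17} decides which tokens of a sequence reach the rest of a transformer. Which tokens does training make it choose, and with which weights? Tarzanagh et al.\ \cite{TLZO23,TLTO23} proposed an answer: the layer behaves as a hard-margin SVM that separates the chosen tokens from the others. The chosen tokens need not be the best ones, because the loss is nonconvex. They should, however, be \emph{locally optimal}, meaning better than every token that lies on the margin.

This picture is well supported by experiments, but it has been proved only in special situations. For the combined key-query matrix $W$, the known theorems start near a locally optimal direction, or require all non-optimal tokens of a sequence to have the same score \cite{TLTO23,VDT24}. For separate key and query matrices, Sheen, Chen, Wang and Zhou \cite{SCWZ24} identified the nuclear norm as the implicit regularizer. They assume equal scores, a small initial loss, diagonal or aligned weights, and the existence of a limiting direction. None of these results excludes other behavior on general data. For this reason global convergence under overparameterization was left as a conjecture in \cite[Section 5.2]{TLTO23}, as was the SVM description of nonlinear heads.

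We study the model
\[
 (X,z)\longmapsto h\big(X^\top\mathrm{softmax}(XWz)\big),\qquad X\in\R^{L\times d},\quad z\in\R^d,
\]
where the head $h$ is fixed and either $W$ or the factors in $W=KQ^\top$ are trained.

\begin{theorem}[Informal]
Let $h$ be linear. For almost every dataset and almost every initialization, gradient flow either converges to a finite stationary point or selects locally optimal tokens. In the second case $W(t)/\log t$ converges to a global solution of the SVM for these tokens. Its objective is the Frobenius norm if $W$ is trained, and the nuclear norm if sufficiently wide $K$ and $Q$ are trained.
\end{theorem}

\paragraph{Main contributions.}
\begin{enumerate}
\item For linear heads we classify the limits of training for all sample sizes, sequence lengths and dimensions, including trajectories that do not minimize the loss (Theorem~\ref{thm:linear}). For the combined weights the result also covers gradient descent.
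\item We deduce the overparameterization conjecture for almost every initialization. We also show that, on high-dimensional Gaussian data, training selects the best token of every sequence under both parameterizations (Theorem~\ref{thm:global}).
\item For nonlinear heads we prove the generalized SVM equivalence. A diverging component of $W(t)$ solves an SVM with equality constraints, and a finite component mixes the selected tokens in a locally optimal way (Theorem~\ref{thm:general}). For $(K,Q)$ this requires each sequence to discard some token. We also find the exact asymptotics of the loss.
\end{enumerate}

\section{Related work}

\paragraph{Training dynamics of attention-based models}
Token scores, local optimality and the SVM problems used below come from \cite{TLZO23,TLTO23}. Those papers analyze regularization paths and prove convergence of gradient descent from a cone around a locally optimal direction. See \cite{JTA24} for mirror descent. Vasudeva et al.\ \cite{VDT24} obtain global convergence with rates for nearly orthogonal tokens with equal non-optimal scores. Li et al.\ \cite{LHIRO24} establish the splitting into a diverging and a finite component for next-token prediction, in a setting where the loss is convex. More recently, Gonon et al.\ \cite{GCB26} proved a max-margin result for a retrieval task, conditional on vanishing loss and on regularity of the trajectory. Varre et al.\ \cite{VRF26} showed that gradient flow concentrates the softmax in a model with free logits and trained values.

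\paragraph{Implicit regularization}
Growth like $W^*\log t$ was first proved for logistic regression \cite{SHNGS18}. For homogeneous networks that fit the data, gradient flow converges in direction to a KKT point of the margin problem \cite{LL20,JT20}. These theorems concern sums of \emph{positive} terms. We adapt the normalized margin of Lyu and Li \cite{LL20} to terms of both signs. We also use Volterra's Lyapunov function \cite{HS98} and an instability argument in the manner of Chetaev \cite{Che61}. The usual saddle-avoidance theorem \cite{LPPSJR19} does not apply here, since our bad limits lie at infinity and, for linear heads, the Hessian vanishes there. Our conditions on the data follow the theory of generic semialgebraic programs \cite{DIL16}, and we verify them directly.

\paragraph{Matrix factorization and rank minimization}
Gunasekar et al.\ \cite{GLSS18} related factorized models under the exponential loss to the nuclear norm, assuming that the iterates and gradients converge in direction. The last step of our proof follows their idea that a convergent gradient amplifies its top singular directions. Here the convergence is proved. Our condition on $(K(0),Q(0))$ is a form of the imbalance condition used for linear networks in \cite{MTVM21}.

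\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_*$ the nuclear norm, and $\|\cdot\|_\op$ the operator norm. An index set used as a subscript selects a subvector or submatrix.

\subsection{One-layer attention with a fixed head}

The data are sequences $X_i=[x_{i1},\dots,x_{iL}]^\top\in\R^{L\times d}$ and queries $z_i\in\R^d$, for $i\in[n]$, with $L\ge2$. The attention probabilities, outputs and loss are
\[
 p_i(W)=\mathrm{softmax}(X_iWz_i),\qquad o_i(W)=X_i^\top p_i(W),\qquad \cL(W)=\sum_{i=1}^n f_i(o_i(W)).
\]
For binary classification, $f_i(o)=\frac1n\ell(y_ih(o))$ with labels $y_i\in\{\pm1\}$. We take $\ell$ real-analytic with $\ell'<0$, which includes the exponential, logistic and correlation losses. A \emph{linear head} is $h(o)=v^\top o$ with $v\ne0$. It gives token $x_{il}$ the \emph{score} $\gamma_{il}=y_iv^\top x_{il}$, and $\opt(i)$ denotes the index of the highest score in sequence $i$.

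``Almost every dataset'' refers to Lebesgue measure on $(X_i,z_i)_{i\le n}$, with the functions $f_i$ fixed. All results also hold for self-attention, where $z_i=x_{i1}$ and the measure is on $(X_i)_{i\le n}$.

\subsection{Gradient flow and the attention SVM}

We index the two parameterizations by their degree $k$. For $k=1$ the parameter is $\theta=W$. For $k=2$ it is $\theta=\binom KQ$, with $K,Q\in\R^{d\times d_e}$ and $W(\theta)=KQ^\top$. Gradient flow is
\[
 \dot\theta(t)=-\nabla_\theta\cL(W(\theta(t))),\qquad W(t):=W(\theta(t)).
\]
Let $\cX$ be the span of all differences $x_{il}-x_{il'}$, and let $\cZ$ be the span of the queries.

\begin{definition}[Admissible initialization]
For $k=1$ every initialization is admissible. For $k=2$ it is admissible if $K(0)^\top x\neq Q(0)^\top z$ for all unit vectors $x\in\cX$ and $z\in\cZ$.
\end{definition}

If $d_e\ge\min(2d,nL)$, then \emph{almost every initialization is admissible}. Indeed $\dim\cX+\dim\cZ\le d_e$, so a generic $\theta^\top$ is injective on $\cX\times\cZ$. For every $d_e\ge\min(d,n)$, the admissible set contains the nonempty open set where $\|Q^\top z\|>\|K\|_\op$ for all unit $z\in\cZ$.

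A \emph{selection} is a family $A=(A_i)_{i\le n}$ of nonempty subsets of $[L]$, not all equal to $[L]$, such that each $A_i$ has at most $d$ elements or equals $[L]$. Put $\alpha_i=\min A_i$ and
\[
 b_{il}=x_{i\alpha_i}-x_{il},\qquad B_{il}=b_{il}z_i^\top,\qquad m_{il}(W)=\langle B_{il},W\rangle .
\]
We write $m_{il}(\theta)$ for $m_{il}(W(\theta))$. Let $\cJ=\{(i,l):l\notin A_i\}$ index the discarded tokens. Let $\cE$ consist of the pairs $(i,l)$ with $l\in A_i\setminus\{\alpha_i\}$, keeping only the first $d$ for each $i$. For generic data, the omitted $B_{il}$ are linear combinations of the retained ones. The attention SVM is
\begin{equation}\label{eq:svm}\tag{SVM}
 \min_{W\in\R^{d\times d}}\|W\|_{(k)}\quad\text{s.t.}\quad m_a(W)=0\ \ (a\in\cE),\qquad m_j(W)\ge1\ \ (j\in\cJ),
\end{equation}
where $\|\cdot\|_{(1)}$ is the Frobenius norm and $\|\cdot\|_{(2)}$ is the nuclear norm. The \emph{support tokens} of a feasible $W$ are the $j\in\cJ$ with $m_j(W)=1$. When every $A_i=\{\alpha_i\}$, the set $\cE$ is empty and we speak of the SVM for $\alpha$.

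\section{Main results for linear heads}

\subsection{Training selects locally optimal tokens}

\begin{definition}[Local optimality, \cite{TLZO23,TLTO23}]
Let $W^*$ solve the SVM for $\alpha\in[L]^n$. The pair $(\alpha,W^*)$ is locally optimal if $\gamma_{il}<\gamma_{i\alpha_i}$ for every support token $(i,l)$ of $W^*$.
\end{definition}

\begin{theorem}\label{thm:linear}
Fix a linear head and $k\in\{1,2\}$. For almost every dataset and almost every admissible initialization, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\theta(t)$ converges, and the limit of $W(t)$ is a stationary point of $\cL$.
\item There is a locally optimal pair $(\alpha,W^*)$ such that $p_{i\alpha_i}(W(t))\to1$ for all $i$, and
\[
 W(t)/\log t\longrightarrow W^*.
\]
\end{enumerate}
If $d\ge n$, then (b) holds. For $k=1$ the same statements hold for gradient descent with any constant step size $0<\eta<1/\beta$, where $\beta=\sup_W\|\nabla^2\cL(W)\|_\op<\infty$.
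\end{theorem}

The theorem makes two assertions about a diverging trajectory.
\begin{enumerate}
\item \textbf{Token selection.} Attention settles on a single token in each sequence, and these tokens are locally optimal. For $k=1$ this is the converse of the local convergence theorem of \cite{TLTO23}.
\item \textbf{Implicit regularization.} Whichever tokens are selected, the weights separate them with the smallest possible norm. For $k=2$ the minimum is global, although the factorized problem is nonconvex.
\end{enumerate}

\begin{proof}[Proof sketch]
For generic data, the gradient can be small at very large logits only if attention is nearly one-hot. This forces a diverging trajectory to settle on some $\alpha$. Its excess loss is then
\[
 E\approx\sum_{j\in\cJ}c_je^{-m_j},\qquad \operatorname{sign}c_{il}=\operatorname{sign}(\gamma_{i\alpha_i}-\gamma_{il}).
\]
Despite the signs, the logarithm of $\log(1/E)/\|\theta\|^k$ increases up to an integrable error. It follows that $W(t)/\log t$ converges to a point that satisfies the Lagrange equations of the SVM, with multipliers of unknown sign.

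The rescaled terms $w_j=t(\log t)^{k-1}c_je^{-m_j}$ asymptotically obey a Lotka--Volterra system,
\[
 \frac{dw_j}{d\log t}=w_j\big(1-(H^*w)_j\big),
\]
where $H^*$ is the Gram matrix of the constraint gradients. They converge to the multipliers. A negative multiplier makes this equilibrium unstable, and we show that it is then reached only from a null set. Positivity of the multipliers is exactly local optimality. The full proof is in the appendix and is completed in Appendix~\ref{app:linear}.
\end{proof}

\subsection{Global convergence under overparameterization}

Let $\mathbf X\in\R^{nL\times d}$ have all tokens as rows, and let $\mathbf Z\in\R^{n\times d}$ have the queries as rows.

\begin{theorem}\label{thm:global}
Fix a linear head, and consider the following two conditions.
\begin{enumerate}[label=(\roman*)]
\item $k=1$. The SVM for $\opt$ is feasible and all of its constraints are tight at the solution. For every $\alpha\ne\opt$ with a feasible SVM, some $(i,\opt(i))$ with $\opt(i)\neq\alpha_i$ is a support token of the solution.
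\item $k\in\{1,2\}$, $\|\mathbf X\mathbf X^\top-I\|_\op\le\frac1{6nL}$ and $\|\mathbf Z\mathbf Z^\top-I\|_\op\le\frac12$.
\end{enumerate}
For almost every dataset satisfying (i) or (ii), and almost every admissible initialization, case (b) of Theorem~\ref{thm:linear} holds with $\alpha=\opt$. In particular $\cL(W(t))\to\inf\cL$. For $k=1$ this includes gradient descent with $\eta<1/\beta$.
\end{theorem}

Condition (i) consists of Assumptions B.1 and D of \cite{TLTO23}, the hypotheses of their conjecture. Condition (ii) holds with probability at least $1-\delta$ for independent $\mathcal N(0,I/d)$ tokens and queries once $d\ge C(nL)^2(nL+\log(1/\delta))$, where $C$ is universal \cite[Theorem 4.6.1]{Ver18}.

\subsection{Comparison with the equal-score analyses}

The equal-score assumption of \cite{TLTO23,VDT24,SCWZ24} makes $-\nabla\cL$ a positive combination of the constraint matrices for $\opt$, at every $W$. The gradient then has the same form as in logistic regression. With general scores the coefficients change sign, and the relevant SVM is not known in advance. Theorem~\ref{thm:linear} addresses this situation. Equal-score datasets form a null set when $L\ge3$, so it does not formally contain the earlier theorems.

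\section{Main results for general heads}

A nonlinear head may prefer a mixture of tokens to any single one.

\begin{assumption}\label{ass:morse}
Each $f_i$ is real-analytic on $\R^d$, and its Hessian is invertible at each of its critical points, if there are any.
\end{assumption}

Linear heads satisfy the assumption. So does $h(o)=h_0(o)+v^\top o$ for every analytic $h_0$ and almost every $v$, by Sard's theorem applied to $\nabla h_0$. This covers, for example, a GELU network with a skip connection. The squared loss $f_i(o)=\|o-\bar o_i\|^2$ is also allowed.

The next three lemmas hold under Assumption~\ref{ass:morse} for almost every dataset. The first two hold for \emph{every} admissible initialization. For a selection $A$, let $\cH_i$ be the affine hull of $\{x_{il}:l\in A_i\}$.

\begin{lemma}[Attention converges]\label{lem:dich}
Exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
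\item $\theta(t)$ converges, and the limit of $W(t)$ is a stationary point of $\cL$.
\item $p_i(W(t))\to p_i^*$ for all $i$, and the supports of the $p_i^*$ form a selection $A$. Each $o_i^*=X_i^\top p_i^*$ is a critical point of $f_i|_{\cH_i}$.
\end{enumerate}
\end{lemma}

In case (b), the effect of a discarded token on the loss is measured by
\begin{equation}\label{eq:c}
 c_{il}=p^*_{i\alpha_i}\,\langle\nabla f_i(o_i^*),\,x_{il}-o_i^*\rangle,\qquad(i,l)\in\cJ .
\end{equation}
We will use the condition
\begin{equation}\label{eq:P}\tag{P}
 k=1,\qquad\text{or}\qquad A_i\ne[L]\ \text{ for all }i.
\end{equation}
By Lemma~\ref{lem:dich}, it is automatic for linear heads. It is also automatic if $L>d$ and the $f_i$ have no critical points. Write $\cL_\infty=\lim_t\cL(W(t))$.

\begin{lemma}[Convergence with signed multipliers]\label{lem:conv}
In case (b), under \eqref{eq:P}, $W(t)/\log t$ converges to a feasible point $W^*=W(\theta^*)$ of \eqref{eq:svm}. With $S$ its set of support tokens,
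\begin{equation}\label{eq:lagr}
 \frac{\theta^*}k=\sum_{a\in\cE\cup S}w_a^*\nabla m_a(\theta^*)
\end{equation}
for real numbers $w^*_a$ that satisfy $w_j^*c_j>0$ for all $j\in S$. Moreover, with $T=t(\log t)^{k-1}$,
\[
 -T\,\nabla\cL(W(t))\to G^*:=\sum_{a\in\cE\cup S}w_a^*B_a,\qquad T\big(\cL(W(t))-\cL_\infty\big)\to\frac{\|\theta^*\|^2}{k^2}.
\]
\end{lemma}

\begin{lemma}[Instability]\label{lem:null}
Consider the admissible initializations for which (b) and \eqref{eq:P} hold. Outside a null set of them, $w_j^*>0$ for all $j\in S$, and each $o_i^*$ is a strict local minimizer of $f_i|_{\cH_i}$.
\end{lemma}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:morse} hold. For almost every dataset and almost every admissible initialization, gradient flow satisfies (a) or (b) of Lemma~\ref{lem:dich}. In case (b), under \eqref{eq:P}:
\begin{enumerate}[label=(\roman*)]
\item $W(t)/\log t$ converges to a global solution $W^*$ of \eqref{eq:svm} for the selection $A$.
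\item Each $o_i^*$ is a strict local minimizer of $f_i$ on $\cH_i$, and $\langle\nabla f_i(o_i^*),x_{il}-o_i^*\rangle>0$ for every support token $(i,l)$ of $W^*$.
\item $\cL(W(t))-\cL_\infty$ is asymptotic to $\|W^*\|^2/t$ if $k=1$, and to $\|W^*\|_*/(2t\log t)$ if $k=2$.
\end{enumerate}
\end{theorem}

Since $m_{\cE}(W(t))$ converges, so does the projection of $W(t)$ onto the span of $\{B_a\}_{a\in\cE}$. This projection is the finite component proposed in \cite{TLTO23}, and $W^*$ is their directional component. Part (ii) extends local optimality to mixtures: the loss increases under a small reweighting of the selected tokens, and under a small admixture of any support token.

\begin{proof}[Proof sketch]
The lemmas give (ii), (iii) and, for $k=1$, the KKT conditions. For $k=2$ we also need $\|2G^*\|_\op\le1$. Otherwise the linear equation driving $(K,Q)$ would have a solution growing faster than $\sqrt{\log t}$. Admissibility would force $(K,Q)$ to grow as fast, which it does not. See Appendix~\ref{app:general}.
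\end{proof}

\section{Conclusion and future work}

The SVM description of one-layer attention holds for generic data and initialization, whether or not training finds the best tokens. Several cases remain open. We do not treat non-admissible factors, or factorized training in which a nonlinear head keeps every token of some sequence. Our gradient descent result covers only combined weights with a linear head. Training the head together with the attention weights changes the time scales and calls for a separate analysis.

\begin{thebibliography}{99}\small
\bibitem{BCR98} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Che61} N. G. Chetaev. \emph{The Stability of Motion}. Pergamon, 1961.
\bibitem{DIL16} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem{GCB26} A. Gonon, A. Cordonnier, N. Boumal. Gaussian match-and-copy: a minimalist benchmark for studying transformer induction. arXiv:2602.07562.
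\bibitem{GP74} V. Guillemin, A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{GLSS18} S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem{HS98} J. Hofbauer, K. Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge, 1998.
\bibitem{JT20} Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem{JTA24} A. Julistiono, D. A. Tarzanagh, N. Azizan. Optimizing attention with mirror descent: generalized max-margin token selection. arXiv:2410.14581.
\bibitem{LPPSJR19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
\bibitem{LHIRO24} Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. \emph{AISTATS}, 2024.
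\bibitem{Loj65} S. {\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.
\bibitem{LL20} K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{MTVM21} H. Min, S. Tarmoun, R. Vidal, E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
\bibitem{SCWZ24} H. Sheen, S. Chen, T. Wang, H. H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699.
\bibitem{SHNGS18} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem{TLTO23} D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
\bibitem{TLZO23} D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. \emph{NeurIPS}, 2023.
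\bibitem{VRF26} A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
\bibitem{VDT24} B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
\bibitem{Vas17} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\end{thebibliography}

\appendix
\section{Appendix}

Assumption~\ref{ass:morse} is in force throughout. Positive constants $c,C$ may change from line to line, and may depend on the data and the trajectory. Estimates along a trajectory hold for large $t$, and $\tO$ hides powers of $\log t$. Derivatives of locally Lipschitz functions are taken almost everywhere.

\subsection{Calculation of the gradients}

Write $p=(p_1,\dots,p_n)$. We have
\begin{equation}\label{eq:G}
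 G:=-\nabla\cL(W)=-\sum_iX_i^\top\big(\mathrm{Diag}(p_i)-p_ip_i^\top\big)X_i\,\nabla f_i(o_i)\,z_i^\top .
\end{equation}
Thus $G$ lies in $\cX\otimes\cZ$, the space of matrices with columns in $\cX$ and rows in $\cZ$. The loss and each of its derivatives in $W$ are continuous functions of $p$ on a product of closed simplices, so they are bounded. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 \|\theta(t')-\theta(t)\|^2\le(t'-t)\big(\cL(W(t))-\cL(W(t'))\big)\qquad(t'\geq t),
\end{equation}
so the flow exists for all $t\ge0$.

For $k=1$ the flow is $\dot\theta=G$. For $k=2$ it is $\dot\theta=\widehat G\theta$, where $\widehat M=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. In that case $\theta(t)=\Phi(t)\theta(0)$, where $\dot\Phi=\widehat G\Phi$ and $\Phi(0)=I$.

\begin{lemma}\label{lem:adm}
From an admissible initialization, $\|\nabla_\theta\langle M,W(\theta(t))\rangle\|\ge c\|M\|$ for all $t$ and all $M\in\cX\otimes\cZ$. In particular $\|\dot\theta\|\ge c\|G\|$. For $k=2$, also $\|\Phi(t)\|\le C(1+\|\theta(t)\|)$.
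\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Let $k=2$, $J=\mathrm{Diag}(I,-I)$ and $\cY=\cX\times\cZ$. Admissibility says that $y^\top Jy\ne0$ for all nonzero $y\in\cY\cap\ker\theta(0)^\top$. So $J$ is definite on this subspace. By compactness of the unit sphere, $\theta(0)\theta(0)^\top-\epsilon J$ is positive definite on $\cY$ for a small $\epsilon\ne0$ of the appropriate sign.

Since $\widehat GJ+J\widehat G=0$, we have $\Phi J\Phi^\top=J$. Also $\Phi$ preserves $\cY$ and is the identity on $\cY^\perp$. Hence, for $y\in\cY$,
\[
 \|\theta(t)^\top y\|^2-\epsilon\,y^\top Jy=(\Phi^\top y)^\top\big(\theta(0)\theta(0)^\top-\epsilon J\big)\Phi^\top y\ge c\|\Phi^\top y\|^2 .
\]
This bounds $\Phi$. It also gives $KK^\top\succeq\epsilon I$ on $\cX$ if $\epsilon>0$, and $QQ^\top\succeq|\epsilon|I$ on $\cZ$ if $\epsilon<0$. In both cases $\|MQ\|^2+\|M^\top K\|^2\ge|\epsilon|\,\|M\|^2$.
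\end{proof}

For $k=2$, a solution $\theta^*=\binom KQ$ of \eqref{eq:lagr} satisfies $K=2G^*Q$ and $Q=2G^{*\top}K$, where $G^*=\sum w_a^*B_a$. Therefore $K^\top K=Q^\top Q$, and $W^*=KQ^\top$ satisfies
\begin{equation}\label{eq:bal}
 KK^\top=(W^*W^{*\top})^{1/2},\qquad QQ^\top=(W^{*\top}W^*)^{1/2}=2G^{*\top}W^*,\qquad W^*=2G^*QQ^\top .
\end{equation}

\subsection{Regularity of almost every dataset}

Given a selection and $S\subseteq\cJ$, call $\theta$ \emph{tight} if $m_\cE(\theta)=0$, $m_S(\theta)=\mathbf 1$ and, when $k=2$, $W(\theta)z_i\ne0$ for all $i$.

\begin{lemma}\label{lem:reg}
Almost every dataset has the following properties, for every selection and every $S\subseteq\cJ$.
\begin{enumerate}[label=(R\arabic*)]
\item Any $d+1$ or fewer tokens of a sequence are affinely independent. Any $d$ or fewer queries are linearly independent.
\item If some $W\ne0$ has $m_\cE(W)=0$ and $m_S(W)=\mathbf 1$, then the $B_a$, $a\in\cE\cup S$, are linearly independent.
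\item If $S\ne\emptyset$ and $\theta$ is tight, then the $\nabla m_a(\theta)$, $a\in\cE\cup S$, are linearly independent.
\item The tight solutions of \eqref{eq:lagr} give finitely many matrices $W^*$. Each such solution has $w_j^*\ne0$ for all $j\in S$.
\item Every critical point $o$ of $f_i|_{\cH_i}$ is nondegenerate, and satisfies $\langle\nabla f_i(o),x_{il}-o\rangle\ne0$ for all $l\notin A_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(R1) is clear. Fix one of the finitely many pairs $(A,S)$. Properties (R2)--(R4) involve only $\delta=((b_{il})_{l\ne\alpha_i},z_i)_{i\le n}$. This is a surjective linear function of the data, also for self-attention, so it suffices to prove them for almost every $\delta$.

We use parametric transversality \cite{GP74}: if a smooth map of variables and parameters is a submersion on an open set, then for almost every parameter a prescribed value is a regular value of the resulting map of the variables.

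\emph{(R2).} Fix queries satisfying (R1), and a set $I_0\subseteq[n]$. Let $\mathcal W=\{W:Wz_i=0\text{ for }i\in I_0\}$, and consider its open subset where $Wz_i\ne0$ for all $i\notin I_0$. There the functions $b_{il}^\top Wz_i$, with $(i,l)\in\cE\cup S$ and $i\notin I_0$, form a submersion in $(W,b)$, because each has its own parameter $b_{il}$. So for almost every $b$, if these functions take their prescribed values at some point of the open subset, they are linearly independent on $\mathcal W$.

Now take $W$ as in (R2), let $I_0=\{i:Wz_i=0\}$, and suppose $\sum\lambda_aB_a=0$. Restricting to $\mathcal W$ gives $\lambda_{il}=0$ for $i\notin I_0$. Since $W\ne0$, (R1) gives $|I_0|<d$, so the $z_i$ with $i\in I_0$ are independent. Hence $\sum_l\lambda_{il}b_{il}=0$ for each $i\in I_0$. This sum involves only indices in $\cE$, so it has at most $d$ terms. By (R1), $\lambda=0$.

\emph{(R3).} For $k=1$ this is (R2). For $k=2$, apply transversality to $(\theta,b)\mapsto m_{\cE\cup S}$ on the open set where all $W(\theta)z_i\ne0$.

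\emph{(R4).} We begin with finiteness. For $k=1$, a matrix in the span of the $B_a$ is determined by its inner products with them. For $k=2$, the tight solutions $(\theta^*,w^*)$ are critical points in $(\theta,w)$ of the polynomial
\[
 \Lambda(\theta,w;\delta)=\tfrac14\|\theta\|^2-\sum_{a\in\cE}w_am_a(\theta)-\sum_{j\in S}w_j(m_j(\theta)-1).
\]
We claim that, for almost every $\delta$, the derivative $\partial_\delta\Lambda$ takes finitely many values at these critical points.

A semialgebraic set has finitely many connected components, and is a finite union of semialgebraic smooth manifolds \cite{BCR98}. Take one such manifold in the set $\{(\theta,w,\delta):\partial_{\theta,w}\Lambda=0\}$, and write $\Lambda_r=\partial\Lambda/\partial\delta_r$. On this manifold $d\Lambda=\sum_r\Lambda_r\,d\delta_r$, and hence $\sum_rd\Lambda_r\wedge d\delta_r=0$. By Sard's theorem, for almost every $\delta$ the forms $d\delta_r$ are independent along the fiber over $\delta$. Contracting with a vector tangent to the fiber shows that each $\Lambda_r$ is locally constant on the fiber. This proves the claim.

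At a tight solution,
\[
 \partial_{b_{il}}\Lambda=-w^*_{il}W^*z_i,\qquad\sum_iz_i(\partial_{z_i}\Lambda)^\top=-G^{*\top}W^*.
\]
By \eqref{eq:bal}, the second expression determines $QQ^\top$, and thus each $\|W^*z_i\|$, which is nonzero. The first then determines each $|w^*_{il}|$. So $G^*$ and $W^*=2G^*QQ^\top$ take finitely many values.

Finally, for either $k$, suppose $w_j^*=0$ for some $j=(i,l)\in S$. Then $\theta^*$ is a tight solution for $S\setminus\{j\}$. The finite set of matrices $W^*$ for that smaller system does not depend on $b_j$. The equation $b_j^\top W^*z_i=1$ therefore confines $b_j$ to finitely many hyperplanes. By Fubini's theorem this occurs only for a null set of data.

\emph{(R5).} If $|A_i|>d$, then $A_i=[L]$ and $\cH_i=\R^d$, so this is Assumption~\ref{ass:morse}. Otherwise $\cH_i$ is a proper affine subspace. For almost all tokens it misses the countably many critical points of $f_i$. Parameterize it by $o=x_{i\alpha_i}-\sum_ls_lb_{il}$, where $l$ ranges over $A_i\setminus\{\alpha_i\}$. The gradient of $f_i(o)$ in $s$ has entries $-\langle\nabla f_i(o),b_{il}\rangle$. We can vary one $b_{il}$ while moving $x_{i\alpha_i}$ to keep $o$ fixed. So this gradient is a submersion wherever $\nabla f_i(o)\ne0$, and transversality gives nondegeneracy. The critical points of $f_i|_{\cH_i}$ are then countable, and almost every $x_{il}$ with $l\notin A_i$ avoids the corresponding hyperplanes.
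\end{proof}

From now on the data satisfy (R1)--(R5).

\subsection{Proof of Lemma \ref{lem:dich}}\label{app:dich}

Let $\cP$ be the closure of $\{p(W):W\in\R^{d\times d}\}$. Call a point of $\cP$ a \emph{boundary point} if it has a zero entry, and \emph{interior} otherwise. The log-ratios $\log(p_{il}/p_{il'})$ are linear in $W$. Hence $W\mapsto p(W)$ is a homeomorphism from the span of the matrices $(x_{il}-x_{il'})z_i^\top$ onto the set of interior points. Both $\cL$ and $G$ extend continuously to $\cP$.

For a selection, put $\xi_j=e^{-m_j}$ for $j\in\cJ$, and $\mu=\min_{j\in\cJ}m_j$. Since $p_{il}$ is proportional to $e^{-m_{il}}$, we can write $\cL=F(m_\cE,\xi)$, with $F$ analytic on a neighborhood of $\{\xi\ge0\}$. Then
\[
 G=\sum_{a\in\cE\cup\cJ}g_aB_a,\qquad g_\cE=-\partial_{m_\cE}F,\qquad g_j=\xi_j\,\partial_{\xi_j}F .
\]

\begin{lemma}\label{lem:local}
$G$ vanishes at only finitely many boundary points. Let $p^*$ be one of them. Its supports form a selection, and each $o_i^*$ is a critical point of $f_i|_{\cH_i}$. At the corresponding point $(m_\cE^*,0)$, the matrix $\Sigma=\partial^2_{m_\cE}F$ is invertible and $\partial_{\xi_j}F=c_j\ne0$. For $p(W)$ near $p^*$,
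\begin{gather}
 \|G\|\asymp\|g\|\asymp\|m_\cE-m_\cE^*\|+e^{-\mu},\label{eq:loc1}\\
 g_j=c_j\xi_j\big(1+O(\|g\|)\big),\qquad\cL(W)-\cL(p^*)=\sum_{j\in\cJ}g_j+O(\|g\|^2).\label{eq:loc2}
\end{gather}
\end{lemma}

\begin{proof}
Let $p(W_r)\to p^*$, and let $A_i$ be the support of $p_i^*$. Logit differences within $A_i$ converge. If $|A_i|>d$, then $W_rz_i$ converges by (R1), and so $A_i=[L]$. Thus $A$ is a selection.

The sequence $W_r$ is unbounded, while $m_\cE(W_r)$ is bounded. So some $W\ne0$ has $m_\cE(W)=0$, and by (R2) the $B_a$, $a\in\cE$, are independent. At $p^*$ we have $g_\cJ=0$, so $G=0$ implies $\partial_{m_\cE}F(m^*_\cE,0)=0$.

At $\xi=0$, the output $o_i$ is the mean of an exponential family on the tokens in $A_i$. The coordinates of $m_\cE$ that belong to sequence $i$ are minimal natural parameters for it. So they are mapped diffeomorphically onto the relative interior of the convex hull of these tokens. Hence $o_i^*$ is critical for $f_i|_{\cH_i}$. By (R5) there are finitely many such points in the compact convex hull, and $\Sigma$ is invertible. We note for later that $\Sigma\succ0$ exactly when every $o_i^*$ is a strict local minimizer on $\cH_i$. Differentiating $o_i$ in $\xi_{il}$ gives $p^*_{i\alpha_i}(x_{il}-o_i^*)$. So $\partial_{\xi_j}F$ equals the number $c_j$ in \eqref{eq:c}, which is nonzero by (R5).

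The map $(m_\cE,\xi)\mapsto g$ has a block triangular Jacobian at $(m_\cE^*,0)$, with diagonal blocks $-\Sigma$ and $\mathrm{Diag}(c_j)$. This gives the second comparison in \eqref{eq:loc1}. Taylor expansion then gives \eqref{eq:loc2}.

It remains to prove $\|G\|\ge c\|g\|$. If this fails, there is a sequence with $p(W_r)\to p^*$ and $g/\|g\|\to q$, where $\sum q_aB_a=0$. Pass to a subsequence along which each $m_j/\mu$ converges in $[1,\infty]$. Let $S\ne\emptyset$ be the set of $j$ for which the limit is $1$. Since $|g_j|/\|g\|\le Ce^{\mu-m_j}$, the vector $q$ is supported on $\cE\cup S$. Also $m_\cE(W_r/\mu)\to0$ and $m_S(W_r/\mu)\to\mathbf 1$. A linear map has closed range, so some $W$ attains these values exactly. Then (R2) gives $q=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
Let $E(t)=\cL(W(t))-\cL_\infty$, and let $\Omega\subseteq\cP$ be the limit set of $p(W(t))$. This set is compact and connected, and $\cL=\cL_\infty$ on it.

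Near every point of $\Omega$ we have $\|G\|\ge c|\cL-\cL_\infty|$. This is obvious where $G\ne0$. At boundary zeros of $G$ it follows from \eqref{eq:loc1} and \eqref{eq:loc2}. At interior points it follows from the {\L}ojasiewicz inequality \cite{Loj65}: near any $W_0$, an analytic function satisfies $\|\nabla\cL\|\ge c|\cL-\cL(W_0)|^\kappa$ for some $\kappa\in(0,1)$. By compactness and Lemma~\ref{lem:adm},
\[
 -\dot E=\|\dot\theta\|^2\ge c\|G\|^2\ge cE^2,\qquad\text{so}\qquad E\le C/t .
\]

Applying \eqref{eq:CS} on dyadic intervals gives $\|\theta\|=O(\log t)$. Applying it on $[t,t+1]$ then shows that $W$ varies there by $\tO(t^{-1/2})$. This interval contains a time at which $\|G\|^2\le CE(t)$, and $G$ is Lipschitz in $W$. To summarize,
\begin{equation}\label{eq:crude}
 E=O(1/t),\qquad\|\theta\|=O(\log t),\qquad\|G\|=\tO(t^{-1/2}).
\end{equation}

In particular $G=0$ on $\Omega$. By Lemma~\ref{lem:local}, each boundary zero of $G$ is isolated among all its zeros in $\cP$. So if $\Omega$ contains a boundary point, it consists of that point alone. This is case (b).

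Otherwise $\Omega$ is a compact set of interior points, and $\|G\|\ge cE^\kappa$ for a single $\kappa<1$. If $E$ reaches $0$, the flow is stationary. If not, $\|\dot\theta\|=-\dot E/\|\dot\theta\|\le-C\dot EE^{-\kappa}$, which is integrable. This is case (a).
\end{proof}

\subsection{Growth of the margin}\label{app:growth}

Assume case (b) and \eqref{eq:P}. Set
\[
 \tau=\log t,\qquad T=t\tau^{k-1},\qquad\bar\theta=\theta/\tau^{1/k},\qquad H_{ab}(\theta)=\langle\nabla m_a(\theta),\nabla m_b(\theta)\rangle .
\]
Write $H=H(\theta)$ and $\bar H=H(\bar\theta)$. Then $H=\tau^{k-1}\bar H$, $\dot m=Hg$ and $\|\dot\theta\|^2=g^\top Hg$. Let $\vartheta$ be the angle between $\theta$ and $\dot\theta$.

\begin{lemma}\label{lem:growth}
The curve $\bar\theta$ is bounded. Each of its limit points is feasible, has a nonempty set $S$ of support tokens, and is tight for $S$. Moreover,
\[
 E\asymp\|g\|\asymp e^{-\mu}\asymp\frac1T,\qquad(Hg)_\cE=o(e^{-\mu}),\qquad\int^\infty\sin^2\vartheta\;d\log\tau<\infty .
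\]
\end{lemma}

\begin{proof}
By \eqref{eq:loc1} and \eqref{eq:crude}, both $\|g\|$ and $e^{-\mu}$ are $\tO(t^{-1/2})$. Also $H=\tO(1)$ and $\dot H=\tO(\|g\|)$.

\emph{Step 1: the equality constraints equilibrate.} This step is vacuous if $\cE=\emptyset$. By (R2) and Lemma~\ref{lem:adm}, $H_{\cE\cE}\succeq cI$. Put
\[
 \zeta=H_{\cE\cE}^{-1}(Hg)_\cE=g_\cE+H_{\cE\cE}^{-1}H_{\cE\cJ}\,g_\cJ .
\]
Then $\|\zeta\|=\tO(t^{-1/2})$ and $\|g\|\le\|\zeta\|+\tO(e^{-\mu})$. Differentiating $g$ gives $\dot g_\cJ=\tO(\|g\|^2)$ and $\dot g_\cE=-\Sigma(Hg)_\cE+\tO(\|g\|^2)$. Therefore
\begin{equation}\label{eq:zeta}
 \dot\zeta=-\Sigma H_{\cE\cE}\zeta+\tO(\|\zeta\|^2+e^{-2\mu}).
\end{equation}
With $\phi=\zeta^\top\Sigma^{-1}\zeta$ and $\rho=e^{-3\mu}$, we obtain
\begin{equation}\label{eq:phi}
 \dot\phi\le-c\|\zeta\|^2+\tO(e^{-4\mu})\le-c\|\zeta\|^2+\rho .
\end{equation}

Since $\dot\rho/\rho\to0$, the ratio $\psi=\phi/\rho$ satisfies $\dot\psi\le-c|\psi|+1$. So $\psi$ is bounded above. If $\psi<-2/c$ at a late time, then $\psi\to-\infty$ exponentially fast. As $\rho$ decays subexponentially, this would contradict $\phi\to0$. Thus $\phi=O(\rho)$.

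Integrating \eqref{eq:phi} now gives $\int_t^{t+1}\|\zeta\|^2=O(\rho(t))$. By \eqref{eq:zeta}, the derivative of $\|\zeta\|^2$ is $\tO(\|\zeta\|^2+\rho)$. Bounding the supremum over $[t,t+1]$ by the mean plus the total variation, we get $\|\zeta\|^2=\tO(e^{-3\mu})$. Together with \eqref{eq:loc2}, this yields
\[
 \zeta=o(e^{-\mu}),\qquad(Hg)_\cE=o(e^{-\mu}),\qquad\|g\|=\tO(e^{-\mu}),\qquad E\le Ce^{-\mu}.
\]

\emph{Step 2: the margin is asymptotic to $\log t$.} Suppose $\|\dot m\|\le C\tau^Ne^{-\mu}$ for some $N\ge0$. Then $|\frac d{dt}e^\mu|\le C\tau^N$, and we claim that
\begin{equation}\label{eq:slow}
 e^\mu\le Ct\tau^N,\qquad\int_t^\infty e^{-2\mu}\ge c\,\tau^{-N}e^{-\mu(t)} .
\end{equation}
The first bound follows by integration. For the second, note that for small $c$ the interval $[t,\,t+c\tau^{-N}e^{\mu(t)}]$ lies in $[t,2t]$, and $e^\mu$ at most doubles on it.

By Step 1 the hypothesis holds for some $N$. Since $C/t\ge E\ge c\int_t^\infty e^{-2\mu}$, we conclude that both $\mu$ and $u:=\log(1/E)$ equal $\tau+O(\log\tau)$.

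\emph{Step 3: the normalized margin is almost monotone.} Let $R=\|\theta\|$. By Euler's identity, $R\dot R=k\sum_ag_am_a$. We split the sum as
\[
 \sum_ag_am_a=Eu+E(\mu-u)+\mu\Big(\sum_{j}g_j-E\Big)+\sum_{j}g_j(m_j-\mu)+g_\cE^\top m_\cE .
\]
Each of the last four terms is $O(\|g\|)$. The first of them equals $e^{-\mu}y\log y$, where $y=Ee^\mu\in(0,C]$. The second is $O(\mu\|g\|^2)$ by \eqref{eq:loc2}. The third is $O(e^{-\mu})$, because $ye^{-y}$ is bounded for $y\ge0$. For the fourth, $m_\cE$ is bounded. None of this uses the signs of the $c_j$.

Hence $R\dot R=kEu+O(\|\dot\theta\|)$. Since $\dot u=\|\dot\theta\|^2/E$,
\begin{equation}\label{eq:mono}
 \frac d{dt}\log\frac u{R^k}=\frac{\|\dot\theta\|^2-\dot R^2}{Eu}+\frac{\dot R\,(R\dot R-kEu)}{EuR}=\frac{\dot u}u\Big(\sin^2\vartheta+O(1/R)\Big).
\end{equation}
We have $u\sim\mu\le CR^k$. So $u/R^k$ is bounded above, and the error in \eqref{eq:mono} is $O(\dot u\,u^{-1-1/k})$, which is integrable. Consequently $u/R^k$ has a positive limit, and $\int\sin^2\vartheta\,d\log u<\infty$.

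It follows that $\bar\theta$ is bounded, and that each limit point $\theta^*$ has $m_\cE(\theta^*)=0$ and $\min_jm_j(\theta^*)=1$. If $k=2$, condition \eqref{eq:P} gives every sequence an index in $\cJ$, so $W(\theta^*)z_i\ne0$ for all $i$. Thus $\theta^*$ is tight.

\emph{Step 4: sharp rates.} Let $q(t)$ be unit vectors with $|q_j|\le Ce^{\mu-m_j}$ for $j\in\cJ$. Along any sequence of times on which $\bar\theta\to\theta^*$ and $q$ converges, the limit of $q$ is supported on $\cE$ and the support tokens of $\theta^*$. So (R3) and compactness give $q^\top\bar Hq\ge c$ for large $t$.

Taking $q$ supported on $\cE$ gives $\bar H_{\cE\cE}\succeq cI$. The definition of $\zeta$ then shows that $\|g\|\asymp e^{-\mu}$. Taking $q=g/\|g\|$ gives $\|\dot\theta\|^2\asymp\tau^{k-1}e^{-2\mu}$.

Thus $\frac d{dt}(1/E)\ge c\tau^{k-1}$, which gives $E\le C/T$. On the other hand, \eqref{eq:slow} now applies with $N=k-1$, and gives $E\ge ce^{-\mu}\ge c/T$. Finally $du/d\tau=t\|\dot\theta\|^2/E\asymp1$ and $u\sim\tau$. So $d\log u$ can be replaced by $d\log\tau$ in the integral.
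\end{proof}

\subsection{Proof of Lemma \ref{lem:conv}}\label{app:conv}

Define $w_\cE=Tg_\cE$, and $w_j=Tc_j\xi_j$ for $j\in\cJ$. By Lemma~\ref{lem:growth} and \eqref{eq:loc2}, $\|w\|\asymp1$ and $Tg=w+O(1/T)$. A prime denotes $d/d\tau$. For both values of $k$,
\begin{equation}\label{eq:resc}
 m'=\bar H\,Tg,\qquad\frac{d\bar\theta}{d\log\tau}=\sum_aTg_a\nabla m_a(\bar\theta)-\frac{\bar\theta}k .
\end{equation}

\emph{Step 1: the weights converge.} Let $\theta^*$ be a limit point of $\bar\theta$, with support tokens $S$. By \eqref{eq:resc}, $\bar\theta$ is Lipschitz as a function of $\log\tau$, and $\sin^2\vartheta$ is integrable in that variable. So there are times along which both $\bar\theta\to\theta^*$ and $\sin\vartheta\to0$.

Along a subsequence, $w$ tends to some $q\ne0$ supported on $\cE\cup S$. The vector $\sum q_a\nabla m_a(\theta^*)$ is nonzero by (R3), and it is parallel to $\theta^*$. Hence $\theta^*$ solves \eqref{eq:lagr} for some $w^*$. By (R4), the connected limit set of $W(t)/\tau$ is finite. It is therefore a single point $W^*$.

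For $k=2$, put $P=\bar\theta\bar\theta^\top$. By \eqref{eq:bal}, $P$ converges to a matrix $P^*$ determined by $W^*$, and $\bar H_{ab}=\operatorname{tr}(\widehat B_aP\widehat B_b)$. For $k=1$, the matrix $\bar H$ is constant and we put $P=P^*=0$. In both cases $\bar H$ is an affine function of $P$, and it converges to some $H^*$.

Let $\cC=\cE\cup S$ and $\cN=\cJ\setminus S$, and set $w^*_\cN=0$. Pairing \eqref{eq:lagr} with each $\nabla m_a(\theta^*)$, and using (R3), gives
\begin{equation}\label{eq:Hw}
 H^*w^*=m(W^*),\qquad H^*_{\cC\cC}\succ0 .
\end{equation}
So $W^*$ determines $w^*$. By (R4), $w_j^*\ne0$ for $j\in S$.

\emph{Step 2: the multipliers converge.} For $j\in\cN$ we have $m_j(W^*)>1$, and so $w_j\to0$. Since $(Hg)_\cE=o(e^{-\mu})$, we also have $(H^*(w-w^*))_\cE\to0$.

For $j\in S$, let $r_j=m_j-\log T$. Then $w_j=c_je^{-r_j}$ and $r_j=o(\tau)$. By \eqref{eq:resc} and \eqref{eq:Hw}, $r_j'=(H^*(w-w^*))_j+o(1)$. Volterra's function
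\[
 \Psi=\sum_{j\in S}(w_j+w_j^*r_j)=\sum_{j\in S}\Big(w_j-w_j^*\log\frac{w_j}{c_j}\Big)
\]
therefore satisfies
\begin{equation}\label{eq:volt}
 \Psi'=-(w-w^*)^\top H^*(w-w^*)+o(1)\le-c\|w-w^*\|^2+o(1).
\end{equation}
As $\Psi=o(\tau)$, we get $\liminf\|w-w^*\|=0$. It follows that $w_j^*c_j>0$ for $j\in S$. In particular $\Psi$, as a function of $w_S$, is continuous at $w_S^*$.

Suppose that $\limsup\|w_S-w_S^*\|>2\epsilon>0$, and take $\delta<\epsilon$. There are then arbitrarily late intervals on which $\|w_S-w_S^*\|\ge\delta$, with equality at both ends and with the value $2\epsilon$ attained inside. On a late enough interval, \eqref{eq:volt} gives $\Psi'\le-\frac c2\|w_S-w_S^*\|^2$. Since $w_S$ is Lipschitz in $\tau$, the function $\Psi$ drops by at least a constant times $\epsilon^3$, independently of $\delta$. For small $\delta$ this contradicts continuity at $w_S^*$.

Hence $w_S\to w_S^*$. Then $w_\cE\to w_\cE^*$ too, because $H^*_{\cE\cE}$ is invertible. We conclude that $TG\to G^*$. By \eqref{eq:loc2}, \eqref{eq:lagr} and Euler's identity,
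\begin{equation}\label{eq:sumw}
 TE\to\sum_{j\in S}w_j^*=\sum_aw_a^*m_a(\theta^*)=\frac{\|\theta^*\|^2}{k^2}.
\end{equation}
This proves Lemma~\ref{lem:conv}. \qed

\subsection{Proof of Lemma \ref{lem:null}}\label{app:null}

By Lemma~\ref{lem:local} and (R4), there are finitely many possible limits $(p^*,W^*)$. Fix one for which $\Sigma$ has a negative eigenvalue, or $w_j^*<0$ for some $j\in S$. We show that it is reached only from a null set. In this subsection the constants do not depend on the trajectory.

\emph{Step 1: a closed system for $(w,P)$.} The map $(m_\cE,\xi)\mapsto w/T=(g_\cE,(c_j\xi_j)_j)$ is an analytic diffeomorphism on a neighborhood $\mathcal U$ of $(m_\cE^*,0)$. On $\mathcal U$, the difference $g-w/T$ is an analytic function of $w/T$ that vanishes to second order. So $Tg-w$, as a function of $w$, is $O(1/T)$ in $C^1$ on bounded sets. The same is true of $\xi$ and of $\partial^2_{m_\cE}F-\Sigma$.

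Now use $m'=\bar H\,Tg$ and $T'/T=1+(k-1)/\tau$. For $k=2$, use also $\tau P'=T\widehat GP+TP\widehat G-P$. We obtain
\begin{equation}\label{eq:LV}
 w_j'=w_j\big(1-(\bar Hw)_j\big)+\varepsilon_j\ \ (j\in\cJ),\qquad T^{-1}w_\cE'=-\Sigma(\bar Hw)_\cE+\varepsilon_\cE,\qquad P'=\varepsilon_P .
\end{equation}
The errors $\varepsilon$ are fixed functions of $(\tau,w,P)$. As $\tau\to\infty$, they tend to $0$ in $C^1$ on bounded sets of $(w,P)$.

For $\delta>0$ and an integer $t_0$, consider the trajectories with the fixed limit that stay in $\mathcal U$, and have $(w,P)$ within $\delta$ of $(w^*,P^*)$, for all $t\ge t_0$. Let $\mathcal B$ be the set of their positions $\theta(t_0)$. By Appendix~\ref{app:conv}, every admissible trajectory with this limit is included once $t_0$ is large. The time-$t_0$ map of the flow is a diffeomorphism onto its image. So it suffices to show that $\mathcal B$ is null, for one $\delta$ and all large $t_0$.

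\emph{Step 2: an inequality for pairs of trajectories.} Let $\Delta$ denote the difference between two such trajectories. Put
\[
 D_1=\|\Delta w_\cC\|,\qquad D_2^2=\|\Delta w_\cN\|^2+\|\Delta P\|^2,\qquad Y=H^*\Delta w+(\Delta\bar H)w^*.
\]
Given $\epsilon>0$, take $\delta$ small and $t_0$ large. Linearizing \eqref{eq:LV} at $(w^*,P^*)$ and using \eqref{eq:Hw}, we have, up to errors of norm at most $\epsilon(D_1+D_2)$,
\begin{align*}
 \Delta w_j'&=-w_j^*Y_j\quad(j\in S),& T^{-1}\Delta w_\cE'&=-\Sigma Y_\cE,\\
 \Delta w_j'&=-(m_j(W^*)-1)\,\Delta w_j\quad(j\in\cN),&\Delta P'&=0 .
\end{align*}
For a constant $\Gamma\geq1$, define
\[
 V=-\frac1T\Delta w_\cE^\top\Sigma^{-1}\Delta w_\cE-\sum_{j\in S}\frac{(\Delta w_j)^2}{w_j^*}-\Gamma D_2^2 .
\]
The first two terms contribute $2\Delta w_\cC^\top Y_\cC+O(D_1^2/T)$ to $V'$, apart from the errors. The main terms for $j\in\cN$ contribute a nonnegative amount. Since $H^*_{\cC\cC}\succ0$,
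\[
 V\le CD_1^2-\Gamma D_2^2,\qquad V'\ge cD_1^2-CD_1D_2-C\Gamma\epsilon\,(D_1^2+D_2^2)
\]
for large $t_0$, with $c$ and $C$ independent of $\Gamma$ and $\epsilon$.

If $V>0$, then $D_2\le\sqrt{C/\Gamma}\,D_1$. Choose $\Gamma$ large and then $\epsilon$ small. Then $V>0$ implies $V'\ge\frac c2D_1^2\ge c'V$ for some $c'>0$. So once $V$ is positive it grows without bound. But $V$ is bounded, and we conclude that
\begin{equation}\label{eq:cone}
 V\le0\text{ at time }t_0,\text{ for every pair of points of }\mathcal B .
\end{equation}

\emph{Step 3: $\mathcal B$ has no density point.} At time $t_0$, the pair $(w,P)$ is a smooth function of $\theta$. For $\theta\in\mathcal B$, the value of $V$ on the pair $(\theta+y,\theta)$ is therefore $\mathcal Q(y)+o(\|y\|^2)$, where $\mathcal Q$ is a quadratic form. We find a direction in which $\mathcal Q$ is positive.

Let $\chi\in\R^\cC$ be a unit vector. Since $\bar H_{\cC\cC}\succeq cI$, there is $y=\sum_{a\in\cC}q_a\nabla m_a(\theta)$ with $dm_\cC(y)=\chi$ and $\|q\|=O(\tau^{1-k})$. Then $dm(y)=O(1)$, and
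\[
 dw_\cE(y)=-T\Sigma\chi_\cE+O(1),\quad dw_j(y)=-w_j\chi_j\ \ (j\in S),\quad dw_\cN(y)=O(\delta),\quad dP(y)=O(1/\tau).
\]
If $\Sigma$ has a negative eigenvalue, let $\chi_\cE$ be a corresponding eigenvector and let $\chi_S=0$. Then
\[
 \mathcal Q(y)=-T\chi_\cE^\top\Sigma\chi_\cE+O(\Gamma).
\]
If $w_j^*<0$ for some $j\in S$, let $\chi$ be the $j$th coordinate vector. Then
\[
 \mathcal Q(y)=w_j^2/|w_j^*|+O\big(T^{-1}+\Gamma\delta^2+\Gamma\tau^{-2}\big).
\]
In either case $\mathcal Q(y)>0$, provided $\delta$ is small and $t_0$ is large.

By \eqref{eq:cone}, near each of its points $\mathcal B$ misses an open cone with vertex at that point. The Lebesgue density theorem shows that $\mathcal B$ is null. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Discard the null set of Lemma~\ref{lem:null}. Then $w_j^*>0$ for all $j\in S$, and so $c_j>0$ by Lemma~\ref{lem:conv}. This gives (ii). Part (iii) follows from \eqref{eq:sumw}, because $\|\theta^*\|^2=2\|W^*\|_*$ when $k=2$, by \eqref{eq:bal}.

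For $k=1$, feasibility and \eqref{eq:lagr} with $w^*_S>0$ are the KKT conditions for minimizing $\frac12\|W\|^2$ over the feasible set. This proves (i).

Let $k=2$. We show that $\nu:=\|G^*\|_\op\le\frac12$. The largest eigenvalue of $\widehat{G^*}$ is $\nu>0$. Let $\Pi$ be the projection onto its eigenspace, and let $\nu_2<\nu$ be the next eigenvalue. By Lemma~\ref{lem:conv},
\[
 \frac{d\Phi}{d\log\tau}=T\widehat G\,\Phi=\big(\widehat{G^*}+o(1)\big)\Phi .
\]
Fix $0<\epsilon<(\nu-\nu_2)/2$, and a time $t_1$ after which the $o(1)$ term has operator norm at most $\epsilon$. Since $\Phi(t_1)$ is invertible, we can choose $y(t)=\Phi(t)y_0$ with $\Pi y(t_1)=y(t_1)\ne0$. Then $U=\|\Pi y\|^2-\|y-\Pi y\|^2$ satisfies
\[
 \frac{dU}{d\log\tau}\ge2(\nu-\epsilon)\|\Pi y\|^2-2(\nu_2+\epsilon)\|y-\Pi y\|^2\ge2(\nu-\epsilon)U .
\]
So $\|y\|\ge c\tau^{\nu-\epsilon}$. But Lemmas~\ref{lem:adm} and~\ref{lem:growth} give $\|\Phi\|=O(\tau^{1/2})$. Letting $\epsilon\to0$ yields $\nu\le\frac12$.

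Every feasible $W$ therefore satisfies
\[
 \|W\|_*\ge\langle2G^*,W\rangle=2\sum_{j\in S}w_j^*m_j(W)\ge2\sum_{j\in S}w_j^*=\|W^*\|_*,
\]
where the last equality follows from \eqref{eq:sumw}. This proves (i). \qed

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\emph{Gradient flow.} For a linear head, $f_i$ has no critical points, so Assumption~\ref{ass:morse} holds. For almost every dataset the scores within each sequence are distinct. Then $f_i|_{\cH_i}$ has no critical point if $|A_i|\ge2$. So in case (b) of Lemma~\ref{lem:dich} every $A_i$ is a singleton, $\cE=\emptyset$, and \eqref{eq:P} holds. Moreover
\[
 c_{il}=\tfrac1n\ell'(\gamma_{i\alpha_i})(\gamma_{il}-\gamma_{i\alpha_i}),
\]
which is positive exactly when $\gamma_{il}<\gamma_{i\alpha_i}$. Theorem~\ref{thm:general} now gives the two alternatives.

If $d\ge n$, the queries are independent, so $G=0$ would force each summand of \eqref{eq:G} to vanish. Multiplying the $i$th summand on the left by $v^\top$, the scores of sequence $i$ would have variance zero under $p_i$. This is impossible at finite $W$. So (a) does not occur.

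\emph{Gradient descent.} Let $W_{s+1}=W_s+\eta G(W_s)$, and interpolate linearly with $W(\eta s)=W_s$. On the $s$th segment, $\dot W=G(W_s)$ and $\|G(W(t))-\dot W\|\le\eta\beta\|\dot W\|$. Since $\eta\beta<1$,
\[
 -\dot E=\langle G,\dot W\rangle\asymp\|\dot W\|^2\asymp\|G\|^2 .
\]
These comparisons give \eqref{eq:CS} up to a constant factor. They are the only properties of the dynamics used in Appendix~\ref{app:dich}, so Lemma~\ref{lem:dich} holds.

In case (b), the vector $m$ changes by $O(\|g\|)$ during one step. By \eqref{eq:loc2}, each $g_j$ then changes by a factor $1+O(\|g\|)$. Hence
\[
 \dot W=G+O(\|g\|^2),\qquad-\dot E=\|\dot W\|^2\big(1+O(\|g\|)\big).
\]
In Appendix~\ref{app:growth}, Step 1 is vacuous, and Steps 2 and 4 use only the comparisons above. In Step 3, the formula for $R\dot R$ gains a term $O(R\|g\|^2)$, and the bracket in \eqref{eq:mono} gains a term $O(\|g\|)$. Both are absorbed in the existing errors, because $R\|g\|\to0$ by \eqref{eq:crude}. The two equations in \eqref{eq:resc} gain terms $O(1/t)$, which are absorbed in the $o(1)$ terms of Appendix~\ref{app:conv}. So Lemma~\ref{lem:conv} holds.

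For Lemma~\ref{lem:null}, we work at the times $t=\eta s$. One step sends $w_j$ to
\[
 w_j^+=\Big(1+\frac1s\Big)w_j\exp\Big(-\frac{(H\,tg)_j}s\Big)=w_j+\frac1s\Big[w_j\big(1-(Hw)_j\big)+\varepsilon_j\Big],
\]
where $\varepsilon_j\to0$ in $C^1$ on bounded sets. This is the Euler scheme for \eqref{eq:LV} with step $1/s$. So the increment of $V$ is at least $1/s$ times the lower bound found for $V'$, less $O(s^{-2})(D_1^2+D_2^2)$. For large $s$, it follows that $V>0$ implies $V^+\ge(1+c/s)V$. Since $\prod_s(1+c/s)=\infty$, \eqref{eq:cone} holds again. Step 3 of Appendix~\ref{app:null} is unchanged. Finally, $W\mapsto W+\eta G(W)$ is a diffeomorphism because $\eta\beta<1$, so preimages of null sets are null. The KKT conditions conclude the proof as before. \qed

\subsection{Proof of Theorem \ref{thm:global}}

\emph{Condition (i).} Let $W^\circ$ solve the SVM for $\opt$. Since all constraints are tight, $X_iW^\circ z_i$ is the indicator vector of $\opt(i)$ plus a constant vector. With $\gamma_i=(\gamma_{il})_l$, formula \eqref{eq:G} gives
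\[
 \langle G,W^\circ\rangle=-\frac1n\sum_i\ell'(\gamma_i^\top p_i)\;p_{i,\opt(i)}\big(\gamma_{i,\opt(i)}-\gamma_i^\top p_i\big)>0
\]
at every finite $W$, as in \cite{TLTO23}. So case (a) of Theorem~\ref{thm:linear} is impossible. The last part of (i) shows that no $\alpha\ne\opt$ is locally optimal. Hence $\alpha=\opt$.

\emph{Condition (ii).} Here $d\ge n$, so case (b) holds with some locally optimal pair $(\alpha,W^*)$. Let $S$ be the set of support tokens. It suffices to show that $S=\cJ$, since local optimality then forces $\alpha=\opt$.

Let $\tilde x_{il}$ and $\tilde z_i$ be the dual bases of the tokens and of the queries, in their respective spans. These vectors have norm at most $\sqrt2$. The matrix $\sum_i\tilde x_{i\alpha_i}\tilde z_i^\top$ is feasible and has nuclear norm at most $2n$. So $\|W^*\|_\op\le2n$ for both values of $k$.

Suppose $(i,l)\in\cJ\setminus S$. By \eqref{eq:lagr} and \eqref{eq:bal}, the columns of $W^*$ lie in the span of the $b_j$ with $j\in S$. Hence $W^*z_i=\mathbf X^\top q$, where $q\in\R^{nL}$ is a linear combination of the differences of coordinate vectors $\mathbf e_{i'\alpha_{i'}}-\mathbf e_{i'l'}$ with $(i',l')\in S$. Moreover $\|q\|\le\sqrt2\,\|W^*z_i\|\le4n$.

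Let $N=\{\alpha_i\}\cup\{l':(i,l')\in S\}$, and put
\[
 \chi=\frac1{|N|}\sum_{l'\in N}\mathbf e_{il'}-\mathbf e_{il}.
\]
Then $\chi\perp q$ and $\|\chi\|\le\sqrt2$. Each support token of sequence $i$ has a logit exactly one below that of token $\alpha_i$. Therefore
\[
 \frac1L\le m_{il}(W^*)-\frac{|N|-1}{|N|}=\chi^\top\mathbf XW^*z_i=\chi^\top(\mathbf X\mathbf X^\top-I)\,q\le\frac{4\sqrt2\,n}{6nL}<\frac1L .
\]
This contradiction shows that $S=\cJ$. \qed

\end{document}
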